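# WHAT THREE TRIALS DETERMINE IN BINOMIAL REGRESSION WITH A DEGENERATE COMPONENT AND AN ARBITRARY RANDOM INTERCEPT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Excess zeros in binomial counts may come from a degenerate component or from unobserved variation in the success probability. At a fixed covariate value the two cannot be separated. We study a model that contains both. The mixing proportion and the logit of the success probability are nonparametric curves, and the logit has a random intercept that is independent of the covariates and has an arbitrary distribution. If the logit curve is continuous and nonconstant, three trials identify the whole model up to the location of the intercept, and two trials do not. Relative changes in both curves have explicit estimators. These attain the minimax rate over Hölder classes, uniformly in the intercept distribution, provided two observable functions stay away from zero. With a nonconstant logit curve, interior proportions and nonsingular information, a local likelihood estimator of these changes is first-order equivalent to the one that knows the intercept distribution. The absolute proportion is much harder to estimate. Under the same observable conditions, a lower bound on the variation of the logit curve, and a tail bound of exponent $a$, its minimax rate is $(\log n)^{-2a}$.

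*Key words and phrases:* capture–recapture, identifiability, local likelihood, minimax rate, unobserved heterogeneity, zero inflation

## 1 Introduction

Many studies ask how the frequency of a hidden state changes over time or space. A week may belong to a dry regime, or a site may be unoccupied by a species. The record is a number $X$ of successes in $N$ trials, such as rain days or detections, and a zero does not reveal which state produced it. For such data Cao and Yao (2012) proposed the model

$$f(x\mid t)=\pi(t)\,\mathrm{Bin}(x;N,0)+\{1-\pi(t)\}\,\mathrm{Bin}(x;N,p(t)), \tag{1}$$

and estimated the curves $\pi$ and $p$ by local likelihood. Parametric versions include the zero-inflated binomial regression of Hall (2000) and the occupancy model of MacKenzie et al. (2002).

Model (1) attributes all excess zeros to the first component. Unobserved variation in $p$ also produces excess zeros, and Section 5.1 shows that ignoring it creates a false trend in $\pi$. We therefore consider

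$$f(x\mid t)=\pi(t)\,\mathrm{Bin}(x;N,0)+\{1-\pi(t)\}\int \mathrm{Bin}\big(x;N,\Lambda(\eta(t)+u)\big)\,G(du), \tag{2}$$

where $\Lambda(y)=1/(1+e^{-y})$ and $t\in\mathcal T=[0,1]^d$. The curves $\pi$ and $\eta$ are nonparametric, and $G$ is any distribution on the real line. The structural assumption is that the heterogeneity is additive on the logit scale and that its distribution does not depend on $t$.

At a fixed $t$ this model is not identifiable. A mixture of $k$ binomial distributions requires $N\ge 2k-1$ (Teicher 1963). Link (2003) showed that different heterogeneity distributions can fit the same data and imply very different numbers of unseen units; see Royle (2006) for occupancy data. One remedy is a parametric family for $G$ (Holzmann, Munk and Zucchini 2006). Another is to assume that covariates account for the heterogeneity (Huggins 1989, Alho 1990). Mixtures of logistic regressions with linear predictors were studied by Follmann and Lambert (1991), Grün and Leisch (2008) and Li, Zhang and Bing (2026), and parametric zero-inflated logistic regression by Tomo, Eguchi and Yoneoka (2026). Wang, Yao and Huang (2014) treated identifiability of finite mixtures with nonparametric curves. We know of no earlier result in which $\pi$, $\eta$ and $G$ are all nonparametric and $N$ is fixed.

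We show that model (2), with $\eta$ continuous and nonconstant, is identifiable exactly when $N\ge3$. An arbitrary mixing distribution thus costs one trial more than model (1). Under conditions given below, differences of $\eta$ and ratios of $1-\pi$ can be estimated as accurately as if $G$ were known. For sufficiently smooth curves, their averages can be estimated at the root $n$ rate. The difficulty found by Link remains in one multiplicative constant, the level of $1-\pi$, and we find its minimax rate under a tail bound on $G$.

The method rests on two differential equations that connect the unknown curves with three regression functions and do not involve $G$. The first-moment identity behind them also underlies the attenuation formula of Neuhaus, Kalbfleisch and Hauck (1991). The recovery of a frailty distribution from covariate variation (Elbers and Ridder 1982), or from an association measure viewed as a function of a survival probability (Oakes 1989), is related in spirit. Our analysis of the level uses Chebyshev polynomials and moment matching, as in Wu and Yang (2019).

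Section 2 describes the estimators, Section 3 gives their theory, and Section 4 discusses bandwidths. Section 5 draws consequences for rain data and capture–recapture data. Conditions and proofs are in the appendix.

## 2 Methods

Write $\psi=1-\pi$, and define

$$\theta(t)=(\log\psi(t),\eta(t))^T,\qquad \xi(t)=(\xi_1(t),\xi_2(t))^T=\theta(t)-\theta(0).$$

We call $\xi$ the *relative curves*. They give all ratios $\psi(t)/\psi(s)$ and all conditional log odds ratios $\eta(t)-\eta(s)$. The supremum norm on $\mathcal T$ is denoted by $\|\cdot\|$.

### 2.1 Heterogeneous mixture model with time-varying proportions

For $1\le k\le N$ let $Y_k=\binom Xk/\binom Nk$. Then

$$m_k(t)=E(Y_k\mid T=t)=\psi(t)M_k(\eta(t)),\qquad M_k(y)=\int\Lambda(y+u)^k\,G(du). \tag{3}$$

The conditional distribution of $X$ is a one-to-one affine function of $m=(m_1,\dots,m_N)^T$.

Since $\Lambda'=\Lambda-\Lambda^2$, we have $M_k'=k(M_k-M_{k+1})$ for every $k\ge1$. The ratios $\Gamma_k=M_k/M_1$ therefore satisfy

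$$(\log M_1)'=1-\Gamma_2,\qquad \Gamma_k'=(k-1+\Gamma_2)\Gamma_k-k\Gamma_{k+1}. \tag{4}$$

The functions $M_k$ and $\Gamma_k$ are real analytic and take values in $[0,1]$. By these recursions, each of their derivatives has a bound that does not depend on $G$.

For $N\ge3$, define the observable functions

$$R=\frac{m_2}{m_1},\qquad \Delta=R+R^2-\frac{2m_3}{m_1}. \tag{5}$$

By (4), $R=\Gamma_2(\eta)$ and $\Delta=\Gamma_2'(\eta)$. The data thus reveal both the value and the derivative of an unknown function at an unknown argument. Where $\Delta\ne0$ and the curves are differentiable,

$$d\eta=\frac{dR}{\Delta},\qquad d\log\psi=d\log m_1-\frac{(1-R)\,dR}{\Delta}. \tag{6}$$

Let $\hat m$ be any continuous estimate of $m$, and define $\hat R$ and $\hat\Delta$ by (5). For $v$ between $\hat R(0)$ and $\hat R(t)$, let $s_t(v)$ be the first point on the segment from $0$ to $t$ at which $\hat R=v$. We estimate the relative curves by

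$$\hat\xi_1(t)=\log\frac{\hat m_1(t)}{\hat m_1(0)}-\int_{\hat R(0)}^{\hat R(t)}\frac{(1-v)\,dv}{\hat\Delta(s_t(v))},\qquad \hat\xi_2(t)=\int_{\hat R(0)}^{\hat R(t)}\frac{dv}{\hat\Delta(s_t(v))}. \tag{7}$$

Here and below, an estimator is set to zero when it is undefined. Formula (7) needs neither derivatives nor deconvolution, and it satisfies a deterministic error bound.

**Theorem 2.1.** *Let $N\ge3$ and let $m$ have the form (3), with $\psi>0$ and $\eta$ continuous. Suppose that $m_1\ge c$ and $|\Delta|\ge c$ on $\mathcal T$, where $c>0$. There are $C,\epsilon_0>0$, depending only on $c$, such that*

$$\|\hat\xi-\xi\|\le C\epsilon\quad\text{whenever}\quad \epsilon=\max_{k\le3}\|\hat m_k-m_k\|\le\epsilon_0 .$$

The condition on $\Delta$ has a direct meaning. We have $\Delta=R(1-R)(1-2\rho)$, where $\rho$ is the correlation between two trials given that a third is a success. The excluded case is $\rho=1/2$.

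In model (1), $\rho=0$. We also have $\Delta>0$ for every normal $G$. Indeed, $\Delta=E\{P(1-P)\}-\mathrm{var}(P)$, where $P=\Lambda(\eta+U)$ and $U$ has its conditional distribution given a success. If $G$ has variance $\sigma^2$, the negative log density $W$ of that distribution has $W''=P(1-P)+\sigma^{-2}$. The inequality $\mathrm{var}\,F(U)\le E\{F'(U)^2/W''(U)\}$ of Brascamp and Lieb (1976) then gives $\Delta>0$.

Estimator (7) uses only three moments. To use the full likelihood we propose a three-step procedure for curves in the Hölder class $\Sigma(\beta,L)$ of Condition B. Put

$$\beta'=\beta+\min(\beta,1),\qquad H=(\log n/n)^{1/(2\beta'+d)},$$

and write $\mathbf M_G=(M_1,\dots,M_N)^T$.

**Step 1**: Compute the local polynomial estimate $\tilde m$ of degree $\lceil\beta\rceil$ with bandwidth $H$.

**Step 2**: On the regular grid of mesh $1/\lceil1/H\rceil$, minimize $\max_t|\tilde m(t)-\tilde\psi_t\mathbf M_{\hat G}(\tilde\eta_t)|$. The minimum is over distributions $\hat G$ on $[-\infty,\infty]$ and values satisfying

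$$0\le\tilde\psi_t\le1,\qquad|\tilde\eta_t|\le L+1,\qquad|\tilde\eta_t-\tilde\eta_s|\le dL|t-s|^{\min(\beta,1)}+1/\log n .$$

A minimizer exists by compactness. Extend $\tilde\psi$ and $\tilde\eta$ to $\mathcal T$ by using the nearest grid point.

**Step 3**: Let $f_G(x;\theta)$ be the right side of (2) at the parameter value $\theta=(\log\psi,\eta)^T$. We allow $\psi>1$ as long as all probabilities are positive. Let $\hat\theta(t)$ be the stationary point of

$$\sum_{i=1}^nK\{(T_i-t)/h\}\log f_{\hat G}(X_i;\theta) \tag{8}$$

nearest to $(\log\tilde\psi_t,\tilde\eta_t)^T$.

### 2.2 Heterogeneous mixture model with constant proportions

Suppose that $\pi$ is known to be constant, and put $F=\psi M_1$. Then $m_1=F(\eta)$ and $m_1-m_2=F'(\eta)$. We estimate $\xi_2$ by the second formula in (7), with $\hat m_1$ in place of $\hat R$ and $\hat m_1-\hat m_2$ in place of $\hat\Delta$. This requires only $N\ge2$.

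## 3 Statistical Theory

Conditions A–D are listed in the appendix. Unless stated otherwise, $\hat m$ is the local polynomial estimate of degree $\lceil\beta\rceil$ with bandwidth $h=(\log n/n)^{1/(2\beta+d)}$. We write

$$\epsilon_n=(\log n/n)^{\beta/(2\beta+d)}.$$

### 3.1 Heterogeneous mixture model with time-varying proportions

Adding a constant to $\eta$ and subtracting it from the intercept leaves (2) unchanged. With three trials this is the only ambiguity.

**Theorem 3.1.** *Assume Condition A, with $\eta$ nonconstant.*

*(i) Let $N\ge3$. If $(\tilde\psi,\tilde\eta,\tilde G)$ satisfies Condition A and gives the same distribution of $(T,X)$, then $\tilde\psi=\psi$ almost everywhere, $\tilde\eta=\eta+\zeta$ for a constant $\zeta$, and $\tilde G$ is $G$ translated by $-\zeta$.*

*(ii) Let $N=2$, and suppose that $G$ is not a point mass. Then the same distribution arises from a member of model (1) in which both relative curves are different.*

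Part (i) needs no smoothness of $\psi$ and no condition on $\Delta$. It covers finite mixtures with any number of components whose logits are parallel.

Let $\mathcal P$ be the set of all $(\psi,\eta,G)$ satisfying Conditions A, B and D.

**Theorem 3.2.** *Let $N\ge3$ and assume Condition C.*

*(i) For some $C$, the estimator (7) satisfies $\sup_{\mathcal P}P(\|\hat\xi-\xi\|>C\epsilon_n)\to0$.*

*(ii) For $j=1,2$ and some $c'>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\xi_j}\ \sup_{\mathcal P}P(\|\tilde\xi_j-\xi_j\|\ge c'\epsilon_n)>0,$$

*where the infimum is over all estimators. This remains true when $G$ is known to be a point mass.*

*(iii) The bound on $\Delta$ cannot be omitted. For every $\kappa>0$ there are a finitely supported $G$ and $c_G>0$ such that, if Condition D is replaced by $m_1\ge c_G$, the lower bound in (ii) holds with $n^{-\kappa}$ in place of $\epsilon_n$, even when $G$ is known.*

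The next theorem goes beyond the rate. Let $\hat\theta^{\rm or}(t)$ be the oracle estimator, defined as the stationary point nearest to $\theta(t)$ when the true $G$ is used in (8).

**Theorem 3.3.** *Let $N\ge3$ and assume Conditions A–C, with $\eta$ nonconstant and $\psi<1$. Suppose that the Fisher information of $f_G(\cdot;\theta)$ is nonsingular at $\theta(t)$ for all $t$. In (8) take $h\asymp n^{-\nu}$ with $0<\nu<1/d$. Then, for every $\kappa>0$,*

$$\sup_{s,t\in\mathcal T}\Big|\{\hat\theta(t)-\hat\theta(s)\}-\{\hat\theta^{\rm or}(t)-\hat\theta^{\rm or}(s)\}\Big|=O_p\big(n^{-\beta'/(2\beta'+d)+\kappa}\big).$$

Since $\beta'>\beta$, the difference is $o_p(n^{-\beta/(2\beta+d)})$. The theorem allows $\Delta$ to vanish, because it asks only that the problem with known $G$ be regular.

For $d=1$, $\beta=2$ and $h\asymp n^{-1/5}$, the difference is $O_p(n^{-3/7+\kappa})$, whereas the oracle error has order $n^{-2/5}$. If model (1) is true, the oracle is the estimator of Cao and Yao (2012). Allowing an arbitrary $G$ then changes neither the asymptotic bias nor the asymptotic variance of the estimated relative curves.

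We next consider contrasts such as the difference in average $\log\psi$ between two periods. Let $V$ be a smooth vector field with compact support in the interior of $\mathcal T$. Fix $j\in\{1,2\}$ and put

$$w=-\mathrm{div}\,V,\qquad \chi=\int w(t)\theta_j(t)\,dt .$$

Every smooth $w$ with integral zero and compact support in the interior has this form. Write the corresponding equation of (6) as $d\theta_j=\sum_{k\le3}\omega_k(m)\,dm_k$, and define

$$\hat\chi=\int\sum_{k\le3}\omega_k(\hat m)\,V\cdot\nabla\hat m_k\,dt .$$

**Theorem 3.4.** *Let $N\ge3$. Assume Conditions A–C, with $\beta>d+1$, $g$ continuous, and $\Delta\neq0$ on the support of $V$. Take $h=n^{-\nu}$ with $1/(2\beta)<\nu<1/(2d+2)$. Then*

$$\sqrt n(\hat\chi-\chi)\xrightarrow{D}N\Big(0,\int\frac{B(t)^T\,\mathrm{var}\{(Y_1,Y_2,Y_3)^T\mid T=t\}\,B(t)}{g(t)}\,dt\Big),$$

*where $B_l=w\,\omega_l(m)+\sum_{k\le3}(\partial_l\omega_k-\partial_k\omega_l)(m)\,V\cdot\nabla m_k$ for $l=1,2,3$.*

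It remains to estimate the level $\psi(0)$. Mass of $G$ far to the left imitates the degenerate component, so a tail bound is needed. Fix $a>0$ and $A>2^a$. Let $\mathcal P_a$ consist of the members of $\mathcal P$ with

$$\eta(0)=0,\qquad\|\eta\|\ge c,\qquad G\{u:\Lambda(u)\le x\}\le Ax^a\quad(0<x\le1).$$

Let $\hat\pi$ be taken from a member of $\mathcal P_a$ whose function $m$ minimizes $\|\hat m-m\|$ to within $1/n$.

**Theorem 3.5.** *Let $N\ge3$ and assume Condition C. There are $C,c'>0$ such that*

$$\sup_{\mathcal P_a}P\{\|\hat\pi-\pi\|>C(\log n)^{-2a}\}\to0$$

*and*

$$\liminf_{n\to\infty}\ \inf_{\tilde\pi}\ \sup_{\mathcal P_a}P\{\|\tilde\pi-\pi\|\ge c'(\log n)^{-2a}\}>0 .$$

*The lower bound holds even when $\eta$ is known and $\pi$ is constant.*

### 3.2 Heterogeneous mixture model with constant proportions

Knowing that the proportion is constant saves exactly one trial.

**Theorem 3.6.** *Restrict model (2) to constant $\pi$, and assume Condition A.*

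*(i) Suppose that $\eta$ is nonconstant. For $N\ge2$ the conclusion of Theorem 3.1(i) holds. For $N=1$, $\xi_2$ is not identified when $G$ is not a point mass.*

*(ii) Let $N\ge2$, assume Conditions B and C, and fix $0<c<1/8$. Over all parameters with $m_1-m_2\ge c$, the estimator of Section 2.2 attains the rate $\epsilon_n$, and this rate is minimax, in the sense of Theorem 3.2(i) and (ii).*

## 4 Bandwidth Selection

Theorem 2.1 is deterministic, so any data-driven bandwidth for ordinary regression may be used in (7). Under the conditions of that theorem, a continuous estimate of $m$ that adapts to unknown smoothness in the supremum norm gives an adaptive estimate of $\xi$.

The other two procedures move the bandwidth in opposite directions. Theorem 3.4 undersmooths, as is usual for plug-in functionals (Goldstein and Messer 1992). Step 1 oversmooths. The leading bias of $\tilde m$ is tangent to the surface $\{\psi\mathbf M_G(y)\}$, so it moves the estimate along that surface. A larger bandwidth therefore locates the surface more accurately, and the surface is what Step 3 needs.

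## 5 Applications

We give two consequences of the theory. No numerical study is attempted, and we do not address the computation of Step 2.

### 5.1 Weekly rain counts

Suppose that model (1) is fitted when (2) holds, with $N\ge2$ and $G$ not a point mass. The population likelihood fit $(\psi^\dagger,p^\dagger)$ matches the mean and the probability of zero. With $q(p)=1-(1-p)^N$, strict concavity gives

$$\psi^\dagger p^\dagger=\psi M_1,\qquad \psi^\dagger q(p^\dagger)=\psi\int q\{\Lambda(\eta+u)\}\,G(du)<\psi\,q(M_1).$$

Since $q(p)/p$ has a negative derivative, $p^\dagger>M_1$. Thus $\psi^\dagger/\psi=M_1/p^\dagger$ is an analytic function of $\eta$ that is less than one and tends to one as $\eta\to\infty$. It is therefore not constant on any interval.

A trend in the daily rain probability will consequently appear as a trend in the dry-regime proportion, even when that proportion is constant. With $N=7$, the estimators of Section 2 separate the two trends under model (2) and the conditions of Section 3.

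### 5.2 Capture–recapture data

Let $g$ be the covariate density in a population, and let the number of captures follow (2) with $\pi=0$. Individuals with $X=0$ are never seen, so the data are $n$ independent draws of $(T,X)$ given $X\ge1$. Selection depends on both $T$ and the unobserved intercept.

**Corollary 5.1.** *Let $N\ge3$ and $g,\eta\in\Sigma(\beta,L)$. Suppose that $g$, $M_1(\eta)$ and $|\Gamma_2'(\eta)|$ are at least $c>0$ on $\mathcal T$. There is an estimator with $\|\hat g-g\|=O_p(\epsilon_n)$, uniformly over all such $g$, $\eta$ and $G$.*

The composition of the whole population can thus be estimated at the rate available from a direct random sample, without estimating the size of the population.

## Appendix

### Technical Conditions:

A. The pairs $(T_i,X_i)$ are independent and follow (2). The covariate has a fixed density $g$ on $\mathcal T$, bounded away from zero and infinity. The function $\psi$ is measurable with $0<\psi\le1$, $\eta$ is continuous, and $G$ is a distribution on $\mathbb R$.

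B. $\psi,\eta\in\Sigma(\beta,L)$, where $\beta>0$ and $L>1$. That is, all derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $k$ are Hölder continuous with exponent $\beta-k$ and constant $L$.

C. $K$ is an infinitely differentiable, symmetric, compactly supported density with $K(0)>0$.

D. $m_1\ge c$ and $|\Delta|\ge c$ on $\mathcal T$, for a fixed $c\in(0,1/8)$.

Throughout, $I=\eta(\mathcal T)$ is a compact interval, $\Gamma=(\Gamma_2,\dots,\Gamma_N)^T$, and $C$ may change from line to line.

We use standard properties of local polynomials (Stone 1982; Tsybakov 2009, Chapter 1). Let $\mathbf Y_i$ be the vector of the $Y_k$ for observation $i$, let $z(v)$ list the monomials of degree at most $\lceil\beta\rceil$, and put $v_i=(T_i-t)/h$. Then $\hat m(t)=\sum_iw_i(t)\mathbf Y_i$, where

$$w_i(t)=\frac{e_1^TS_n(t)^{-1}z(v_i)K(v_i)}{nh^d},\qquad S_n(t)=\frac1{nh^d}\sum_iz(v_i)z(v_i)^TK(v_i).$$

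For our bandwidths, Bernstein's inequality on a fine grid shows that $S_n-ES_n\to0$ uniformly, and $ES_n$ is uniformly positive definite. The following statements then hold with probability tending to one, uniformly in the parameters.

The weights are smooth, reproduce polynomials of degree $\lceil\beta\rceil$, vanish for $|T_i-t|>Ch$, and satisfy $\sum_i(|w_i|+h|\nabla w_i|)\le C$. By Hoeffding's inequality, $Z=\sum_iw_i\{\mathbf Y_i-m(T_i)\}$ satisfies

$$\|Z\|+h\|\nabla Z\|\le C\{\log n/(nh^d)\}^{1/2}. \tag{9}$$

Under Condition B, the Hölder norm of $m$ is bounded uniformly in $G$. Hence

$$\|\hat m-m\|\le C\big[h^\beta+\{\log n/(nh^d)\}^{1/2}\big], \tag{10}$$

and for $\beta>1$ the same bound holds for $h\|\nabla(\hat m-m)\|$.

For lower bounds, recall that the probabilities $f(x\mid t)$ are affine in $m$. When they are bounded away from zero, two samples with regression functions $m$ and $\tilde m$ have Kullback–Leibler divergence

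$$\mathrm{KL}\le Cn\int|m-\tilde m|^2\,dt. \tag{11}$$

*Proof of Theorem 2.1.*

Since $|\Gamma_2'|\ge c$ on $I$, the function $\Gamma_2$ is one-to-one there. Define $\Delta_0=\Gamma_2'\circ\Gamma_2^{-1}$ on $\Gamma_2(I)$, and extend it continuously by constants. Then $|\Delta_0|\ge c$, $\Delta=\Delta_0(R)$, and $\Delta_0$ is Lipschitz with constant $\sup|\Gamma_2''|/c\le C$. The substitution $v=\Gamma_2(y)$ and (4) give

$$\xi_2(t)=\int_{R(0)}^{R(t)}\frac{dv}{\Delta_0(v)},\qquad \xi_1(t)=\log\frac{m_1(t)}{m_1(0)}-\int_{R(0)}^{R(t)}\frac{(1-v)\,dv}{\Delta_0(v)}. \tag{12}$$

For small $\epsilon$, the errors of $\hat R$, $\hat\Delta$ and $\log\hat m_1$ are at most $C\epsilon$. At $s=s_t(v)$ we have $|R(s)-v|\le C\epsilon$, so

$$|\hat\Delta(s)-\Delta_0(v)|\le|\hat\Delta(s)-\Delta(s)|+|\Delta_0(R(s))-\Delta_0(v)|\le C\epsilon .$$

The integrands and limits in (7) are bounded and differ from those in (12) by at most $C\epsilon$. ∎

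**Lemma A.1.** *Let $F$ and $\tilde F$ be real analytic on $\mathbb R$, with $F$ having no nonzero period. Let $\eta$ and $\tilde\eta$ be continuous on $\mathcal T$, with $\eta$ nonconstant. If $F(\eta)=\tilde F(\tilde\eta)$ and $F'(\eta)=\tilde F'(\tilde\eta)$, then $\tilde\eta-\eta$ is a constant $\zeta$, and $\tilde F(\cdot+\zeta)=F$.*

*Proof.* Both $F$ and $\tilde F$ are nonconstant, so their derivatives have countably many zeros. Let

$$E=\{(y,z):F(y)=\tilde F(z),\ F'(y)=\tilde F'(z)\}.$$

Only countably many points of $E$ are isolated or have $F'(y)=0$.

Let $(y_0,z_0)$ be any other point of $E$. Near $y_0$ define the analytic function $\phi=\tilde F^{-1}\circ F$, using the local inverse at $z_0$. Nearby points of $E$ have the form $(y,\phi(y))$, and at each of them $\phi'(y)=F'(y)/\tilde F'(\phi(y))=1$. These values of $y$ accumulate at $y_0$, so $\phi'\equiv1$. Hence $\tilde F(\cdot+z_0-y_0)=F$ near $y_0$, and therefore on $\mathbb R$. Because $F$ has no period, only one value of $z_0-y_0$ can arise in this way.

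The continuous function $\tilde\eta-\eta$ thus has countable range, so it is a constant $\zeta$. Then $\tilde F(\cdot+\zeta)=F$ on the interval $I$, and hence everywhere. ∎

*Proof of Theorem 3.1.*

(i) The two models have the same $R$ and $\Delta$ almost everywhere, and by continuity everywhere. The function $\Gamma_2$ has no period, since it is less than one and tends to one at $+\infty$. Lemma A.1 gives $\tilde\eta=\eta+\zeta$ and $\tilde\Gamma_2(\cdot+\zeta)=\Gamma_2$.

By (4), $\tilde M_1(\cdot+\zeta)=\lambda M_1$ for a constant $\lambda$. Letting $y\to\infty$ gives $\lambda=1$, and (3) gives $\tilde\psi=\psi$ almost everywhere. Finally, $M_1$ is the distribution function of $\varepsilon-U$, where $U\sim G$ and $\varepsilon$ is an independent logistic variable. The characteristic function of $\varepsilon$ has no zeros, so $M_1$ determines $G$.

(ii) Model (1) with $\tilde\psi=m_1^2/m_2$ and $\tilde\eta=\Lambda^{-1}(R)$ has the same $m_1$ and $m_2$. We have $\tilde\psi/\psi=(M_1^2/M_2)(\eta)$. The analytic function $M_1^2/M_2$ is less than one and tends to one at $+\infty$, so it is not constant on $I$.

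If $\tilde\eta-\eta$ were a constant $\zeta$, then $\Gamma_2=\Lambda(\cdot+\zeta)$. By (4), $M_1=\Lambda(\cdot+\zeta)$, and $G$ would be a point mass. ∎

*Proof of Theorem 3.2.*

Part (i) follows from (10) and Theorem 2.1.

(ii) Start from $\psi=1/2$, $\eta=0$ and $G=\delta_0$, for which $m_1=\Delta=1/4$. Choose a number of order $h^{-d}$ of disjoint cubes of side $h=(\log n/n)^{1/(2\beta+d)}$ that avoid the origin. For each cube, add to $\psi$ (if $j=1$) or to $\eta$ (if $j=2$) a rescaled smooth bump of height $bh^\beta$ supported in that cube.

For small fixed $b$ and large $n$, these parameters lie in $\mathcal P$, and their curves $\xi_j$ are separated by a multiple of $b\epsilon_n$. By (11), their divergences from the starting point are at most $Cb^2\log n$. For small $b$ this is less than one tenth of the logarithm of their number. Fano's inequality (Tsybakov 2009, Theorem 2.5) gives the result.

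(iii) For an integer $J>N$, consider the Chebyshev nodes

$$s_i=\sin^2\frac{(2i-1)\pi}{4J},\qquad i=1,\dots,J, \tag{13}$$

where $\pi$ has its numerical meaning. Let $G$ put mass proportional to $1/s_i$ at $\Lambda^{-1}(s_i)$. Then $\Gamma_{k+1}(0)=J^{-1}\sum_is_i^k$. By Gauss–Chebyshev quadrature, this is the $k$th moment of the Beta$(1/2,1/2)$ distribution for $k\le2J-1$. Thus

$$\Gamma_2(0)=1/2,\qquad k\Gamma_{k+1}(0)=(k-1/2)\Gamma_k(0)\quad(k\le 2J-1).$$

By (4), $\Gamma_k'(0)=0$ for $k\le2J-1$. Differentiating (4) and using induction on $l$ gives $\Gamma_k^{(l)}(0)=0$ whenever $l\ge1$ and $k+l\le2J$. Hence $\Gamma(y)-\Gamma(0)=O(|y|^q)$, where $q=2J-N+1$.

Compare $(\psi,\eta)=(1/2,0)$ with

$$\eta(t)=\delta t_1,\qquad\psi(t)=\frac{M_1(0)}{2M_1(\delta t_1)},\qquad\delta=n^{-1/q},$$

where $t_1$ is the first coordinate of $t$. Both satisfy Conditions A and B for large $n$, and both have $m_1=M_1(0)/2$, which we take as $c_G$. Their functions $m$ differ by $O(1/n)$, so the divergence (11) tends to zero and no test distinguishes them.

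Their curves $\xi_2$ differ in norm by $\delta$, and their curves $\xi_1$ by $\delta/2+o(\delta)$. Choosing $J$ with $q>1/\kappa$ completes the proof. ∎

For the next proof, put $\alpha=\beta'/(2\beta'+d)$. Call a sequence of functions *negligible* if, for all $\kappa,b>0$, it is $O(n^{-\alpha+\kappa})$ uniformly on $\{y:\mathrm{dist}(y,I)\le n^{-b}\}$. Call a sequence of sets $\mathcal S_n$ *dense* if, for some $b>0$, every point of $I$ is within $O(n^{-b})$ of $\mathcal S_n$.

**Lemma A.2.** *Let $I$ have positive length. Let $f_n$ be smooth on a fixed neighborhood of $I$, with derivatives of each order bounded uniformly in $n$. Suppose that for every $\kappa>0$, $f_n=O(n^{-\alpha+\kappa})$ on some dense sequence of sets. Then $f_n$ and each of its derivatives are negligible.*

*Proof.* Fix an order $l\ge0$ and $\kappa,b>0$. Take the sets $\mathcal S_n$ corresponding to $\kappa/2$, with density exponent $b_1$. Choose $0<\tau<\min(b,b_1)$ with $l\tau\le\kappa/2$, and an integer $q\ge l$ with $\tau(q+1)\ge\alpha$. Put $\delta=n^{-\tau}$.

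If $\mathrm{dist}(y,I)\le n^{-b}$, there are $q+1$ points of $\mathcal S_n$ within $O(\delta)$ of $y$ and at least $\delta/2$ apart. At these points, the Taylor polynomial of $f_n$ at $y$ of degree $q$ is $O(n^{-\alpha+\kappa/2}+\delta^{q+1})$. Lagrange's formula for this polynomial gives $f_n^{(l)}(y)=O(\delta^{-l}n^{-\alpha+\kappa/2})=O(n^{-\alpha+\kappa})$. ∎

*Proof of Theorem 3.3.*

*The oversmoothed estimate.* Write $\Psi(\theta)=e^{\theta_1}\mathbf M_G(\theta_2)$. With the weights of Step 1, define

$$\theta^*(t)=(\log\psi^*(t),\eta^*(t))^T=\sum_iw_i(t)\theta(T_i).$$

Let $Q$ be the Taylor polynomial of $\theta$ at $t$ of degree $\lceil\beta\rceil-1$. For $|T_i-t|\le CH$, the remainder $r_i=\theta(T_i)-Q(T_i)$ is $O(H^\beta)$, and both $\theta(T_i)$ and $Q(T_i)$ are within $O(H^{\min(\beta,1)})$ of $\theta(t)$. Hence

$$m(T_i)=\Psi(Q(T_i))+\Psi'(\theta(t))\,r_i+O(H^{\beta'}).$$

Polynomial reproduction gives

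$$\sum_iw_i\Psi(Q(T_i))=\Psi(\theta(t))+O(H^{\lceil\beta\rceil+1}),\qquad\sum_iw_ir_i=\theta^*(t)-\theta(t)=O(H^\beta).$$

Since $\beta'\le\min(2\beta,\lceil\beta\rceil+1)$, a further Taylor expansion and (9) yield

$$\|\tilde m-\Psi(\theta^*)\|\le CH^{\beta'}=C(\log n/n)^\alpha.$$

For large $n$, $(\psi^*,\eta^*,G)$ is feasible in Step 2. The minimizer therefore satisfies $|\tilde\psi_t\mathbf M_{\hat G}(\tilde\eta_t)-\Psi(\theta^*(t))|\le CH^{\beta'}$ on the grid. Write $\hat M_k$ and $\hat\Gamma$ for the functions belonging to $\hat G$. It follows that $\hat M_1(\tilde\eta_t)$ is bounded away from zero, and that on the grid

$$|\hat\Gamma(\tilde\eta_t)-\Gamma(\eta^*(t))|\le CH^{\beta'}. \tag{14}$$

Let $\hat f_t(x)$ be the kernel-weighted frequency of the value $x$ in (8). The local constant version of (10) gives, for some $b>0$,

$$\sup_{t,x}|\hat f_t(x)-f_G(x;\theta(t))|\le n^{-b}. \tag{15}$$

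All these bounds hold on events whose probabilities tend to one. Fix any sequence of outcomes in those events. It suffices to prove the asserted bound along a further subsequence of every subsequence.

*Consistency.* By compactness, and the Arzelà–Ascoli argument applied to the constraint in Step 2, we may assume that $\hat G$ converges weakly on $[-\infty,\infty]$ to some $G^\dagger$, and that $\tilde\eta$ converges uniformly to a continuous $\eta^\dagger$. The lower bound on $\hat M_1$ shows that $G^\dagger\ne\delta_{-\infty}$. So $\hat M_k$ and $\hat\Gamma$ converge locally uniformly, with all derivatives, to analytic functions $M_k^\dagger$ and $\Gamma^\dagger$ satisfying (4).

By (14), $\Gamma^\dagger(\eta^\dagger)=\Gamma(\eta)$. Lemma A.1 applies to $\Gamma_2$ and $\Gamma_2^\dagger$. After a fixed translation of $\hat G$ and $\tilde\eta$, which does not affect the assertion, it gives $\eta^\dagger=\eta$ and $\Gamma_2^\dagger=\Gamma_2$. The recursions then give $M_k^\dagger=\lambda M_k$ for some $\lambda>0$, and $\Gamma^\dagger=\Gamma$.

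*The rate.* Since $m=\psi M_1(\eta)\,(1,\Gamma(\eta)^T)^T$, nonsingular information means that $\Gamma'\ne0$ on $I$. For $y$ in a fixed neighborhood of $I$, consider the equation

$$\{\hat\Gamma(\phi)-\Gamma(y)\}^T\Gamma'(y)=0 .$$

For large $n$, its derivative in $\phi$ is bounded below by a positive constant on a fixed neighborhood of $\phi=y$. It has a unique solution $\phi_n(y)$ there, and $\phi_n(y)\to y$ uniformly. By the implicit function theorem, the derivatives of $\phi_n$ of each order are bounded uniformly in $n$.

Put $E_n=\hat\Gamma\circ\phi_n-\Gamma$. If $y=\eta^*(t)$ for a grid point $t$, then (14) gives $\phi_n(y)=\tilde\eta_t+O(H^{\beta'})$, and hence $E_n(y)=O(H^{\beta'})$. These points are dense. By Lemma A.2, $E_n$ and $E_n'$ are negligible.

The first coordinate of $E_n'$ is $\hat\Gamma_2'(\phi_n)\phi_n'-\Gamma_2'$. By (4), $\hat\Gamma_2'$ and $\Gamma_2'$ are the same polynomial in $\hat\Gamma$ and $\Gamma$ respectively; this is where $N\ge3$ is used. So $\hat\Gamma_2'(\phi_n)-\Gamma_2'$ is negligible, and therefore

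$$\Gamma_2'\cdot(\phi_n'-1)\quad\text{is negligible.}$$

The function $\Gamma_2'$ has finitely many zeros in $I$, each of finite order. For every $\kappa>0$, the sets $\{y\in I:|\Gamma_2'(y)|\ge n^{-\kappa/2}\}$ are thus dense, and on them $\phi_n'-1=O(n^{-\alpha+\kappa})$. By Lemma A.2, $\phi_n'-1$ is negligible.

Integration gives constants $\zeta_n\to0$ such that $\phi_n(y)-y-\zeta_n$ is negligible. Hence $\hat\Gamma(\cdot+\zeta_n)-\Gamma$ is negligible. Integrating the first equation of (4) gives constants $\lambda_n\to\lambda$ such that

$$\lambda_n^{-1}\mathbf M_{\hat G}(\cdot+\zeta_n)-\mathbf M_G \tag{16}$$

is negligible. By Lemma A.2, so is its derivative.

*The local likelihood.* Up to a positive factor, the oracle criterion is $\sum_x\hat f_t(x)\log f_G(x;\theta)$. By (15) and the information assumption, it is strongly concave on a ball of fixed radius about $\theta(t)$, uniformly in $t$. Its unique stationary point in that ball is $\hat\theta^{\rm or}(t)=\theta(t)+O(n^{-b})$.

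Put $\gamma_n=(-\log\lambda_n,\zeta_n)^T$, and consider $\sum_x\hat f_t(x)\log f_{\hat G}(x;\theta+\gamma_n)$. Since (16) tends to zero locally uniformly with all derivatives, this criterion is also strongly concave on the ball. Since (16) and its derivative are negligible, its gradient at $\hat\theta^{\rm or}(t)$ is $O(n^{-\alpha+\kappa})$. It therefore has a unique stationary point in the ball, within $O(n^{-\alpha+\kappa})$ of $\hat\theta^{\rm or}(t)$.

By the consistency step, $(\log\tilde\psi_t,\tilde\eta_t)^T-\gamma_n\to\theta(t)$ uniformly, so Step 3 selects this point. Thus $\hat\theta(t)=\hat\theta^{\rm or}(t)+\gamma_n+O(n^{-\alpha+\kappa})$ uniformly in $t$, and $\gamma_n$ cancels in differences. ∎

*Proof of Theorem 3.4.*

Only the first three coordinates of $m$ and $\mathbf Y_i$ are used. Integration by parts and (6) give $\chi=\int\sum_k\omega_k(m)V\cdot\nabla m_k\,dt$. Put $e=\hat m-m$. Expanding $\omega_k(\hat m)$ and integrating the terms $\omega_k(m)V\cdot\nabla e_k$ by parts, we obtain

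$$\hat\chi-\chi=\int B^Te\,dt+O_p(\|e\|^2+\|e\|\,\|\nabla e\|).$$

By (10), the remainder is $O_p\{\log n/(nh^{d+1})\}=o_p(n^{-1/2})$. The smoothing bias is $O_p(h^\beta)=o_p(n^{-1/2})$. Hence

$$\hat\chi-\chi=\sum_iW_i^T\{\mathbf Y_i-m(T_i)\}+o_p(n^{-1/2}),\qquad W_i=\int B(t)w_i(t)\,dt .$$

On the support of $V$, $S_n(t)\to g(t)S$ uniformly in probability, where $S=\int zz^TK$. Also $\int e_1^TS^{-1}zK=1$, and $B/g$ is continuous with compact support. It follows that

$$\max_i|nW_i-B(T_i)/g(T_i)|=o_p(1).$$

Replacing $W_i$ by $B(T_i)/\{ng(T_i)\}$ therefore changes the sum by a term with conditional mean zero and conditional variance $o_p(1/n)$. The central limit theorem gives the result. ∎

*Proof of Theorem 3.5.*

For a member of $\mathcal P_a$, let $\mu$ be $\psi(0)$ times the distribution of $\Lambda(U)$. With $s=\Lambda(u)$ and $x=e^y-1$, we have $\Lambda(y+u)=e^ys/(1+sx)$.

*Upper bound.* By (10), it suffices to show that two members of $\mathcal P_a$ with $\|m-\tilde m\|\le\epsilon$ satisfy $\|\psi-\tilde\psi\|\le C\{\log(1/\epsilon)\}^{-2a}$ for small $\epsilon$.

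Apply Theorem 2.1 to each member, with input $\tilde m$. This gives $\|\xi-\tilde\xi\|\le C\epsilon$. Since $\psi(0)M_1(\eta)=m_1e^{-\xi_1}$ and $c\le\psi\le1$, we get $|\psi(0)M_1-\tilde\psi(0)\tilde M_1|\le C\epsilon$ on $I$. The function

$$F(x)=\int\frac{s}{1+sx}\,(\mu-\tilde\mu)(ds)$$

is therefore bounded by $C\epsilon$ on one of the segments $[0,c/2]$ and $[-c/2,0]$. It is analytic for $|x|<1$, and bounded by $4$ for $|x|\le1/2$.

The two-constants theorem (Ransford 1995) gives $|F|\le4^{1-\omega}(C\epsilon)^\omega$, where $\omega$ is the harmonic measure of the segment in the disc of radius $1/2$ slit along it. On $|x|=1/4$ we have $\omega\ge\gamma$, for some $\gamma>0$ depending only on $c$. Cauchy's estimate yields

$$\Big|\int s^k\,(\mu-\tilde\mu)(ds)\Big|\le C4^k\epsilon^\gamma,\qquad k\ge1. \tag{17}$$

Fix an integer $b>a$. For an integer $J$ define

$$P(s)=\Big\{\frac{\sin J\varphi}{J\sin\varphi}\Big\}^{2b},\qquad s=\sin^2\varphi .$$

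This is a polynomial of degree $b(J-1)$ with $P(0)=1$, and $0\le P(s)\le\min\{1,(J^2s)^{-b}\}$ on $[0,1]$. By the Chebyshev recursion, the absolute values of its coefficients sum to at most $C^J$. Summing the tail bound over dyadic intervals gives $\int P\,d(\mu+\tilde\mu)\le CJ^{-2a}$.

Applying (17) to $1-P$, we find a constant $C_1>1$ such that

$$|\psi(0)-\tilde\psi(0)|\le C_1^J\epsilon^\gamma+CJ^{-2a}.$$

Take $J=\lfloor\gamma\log(1/\epsilon)/(2\log C_1)\rfloor$ and use $\psi=\psi(0)e^{\xi_1}$.

*Lower bound.* Take $\eta(t)=t_1/5$ and $J=\lceil\log n\rceil$. Let $l_i$ be the Lagrange basis polynomials for the nodes (13). The formula for Chebyshev interpolation gives

$$|l_i(0)|=\frac1J\cot\frac{(2i-1)\pi}{4J}\le\frac2i,\qquad s_i\ge\frac{i^2}{4J^2}.$$

Define the signed measure $\sigma=J^{-2a}\sum_il_i(0)\delta_{s_i}$. Interpolation at zero shows that

$$\int d\sigma=J^{-2a},\qquad\int s^k\,d\sigma=0\quad(1\le k<J).$$

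The total variation of $\sigma$ is $O(J^{-2a}\log J)$, and

$$|\sigma|((0,x])\le J^{-2a}\sum_{i\le2J\sqrt x}\frac2i\le Cx^a.$$

Let $\sigma_\pm$ be the positive and negative parts of $\sigma$. Put $\mu_\pm=\frac12\delta_{1/2}+\tau\sigma_\pm$, and let $\psi_\pm$ be the constant equal to the mass of $\mu_\pm$. The corresponding distributions satisfy the tail bound with constant $2^a+C\tau$, which is at most $A$ for small fixed $\tau>0$. Their functions $m$ converge uniformly to those of $\psi=1/2$ and $G=\delta_0$. Both parameters therefore belong to $\mathcal P_a$ for large $n$, and $\psi_+-\psi_-=\tau J^{-2a}$.

For $0\le y\le1/5$ we have $0\le x\le1/4$. The function $s\mapsto\{e^ys/(1+sx)\}^k$ vanishes at zero, and it is analytic and bounded by $5^k$ on $|s|\le2$. Its Taylor series shows that $\|m_+-m_-\|\le C2^{-J}$. By (11), the divergence is $O(n4^{-J})\to0$, so no test distinguishes the two parameters. ∎

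*Proof of Theorem 3.6.*

(i) Apply Lemma A.1 to the strictly increasing function $F=\psi M_1$. It gives $\tilde\eta=\eta+\zeta$ and $\tilde\psi\tilde M_1(\cdot+\zeta)=\psi M_1$. Letting $y\to\infty$ gives $\tilde\psi=\psi$, and $M_1$ determines $G$ as before.

For $N=1$, the choice $\tilde\psi=\psi$, $\tilde G=\delta_0$ and $\tilde\eta=\Lambda^{-1}\{M_1(\eta)\}$ gives the same distribution. Here $\tilde\eta-\eta$ is constant only if $G$ is a point mass.

(ii) The proof of Theorem 2.1 for $\xi_2$ applies with $F$ in place of $\Gamma_2$, since $F'\ge c$ on $I$ and $|F''|\le1$. Then use (10). For the lower bound, the alternatives in Theorem 3.2(ii) with $j=2$ have $\psi=1/2$ and $m_1-m_2=1/8+o(1)$. ∎

*Proof of Corollary 5.1.*

Since $Y_k=0$ when $X=0$, the measure $E\{Y_k1(T\in\cdot)\mid X\ge1\}$ has density $m_k=\psi M_k(\eta)$, where now $\psi=g/P(X\ge1)$. We have $P(X\ge1)\ge c$. So $m$ has bounded Hölder norm, $m_1\ge c^2$ and $|\Delta|\ge c$.

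In the weights $w_i$, with $K$ as in Condition C, replace $S_n(t)$ by $\int_{t+hv\in\mathcal T}z(v)z(v)^TK(v)\,dv$. The result is a continuous kernel estimate of $m$ whose kernel reproduces polynomials on $\mathcal T$. Its bias is $O(h^\beta)$, and Bernstein's inequality gives (10).

Theorem 2.1 does not require $\psi\le1$. It shows that $\hat\xi_1$ estimates $\log\{g/g(0)\}$ with uniform error $O_p(\epsilon_n)$. Take $\hat g=e^{\hat\xi_1}/\int e^{\hat\xi_1}$. ∎

## References

Alho, J. M. (1990). Logistic regression in capture–recapture models. *Biometrics*, 46, 623-635.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366-389.

Cao, J. and Yao, W. (2012). Semiparametric mixture of binomial regression with a degenerate component. *Statistica Sinica*, 22, 27-46.

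Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Review of Economic Studies*, 49, 403-409.

Follmann, D. A. and Lambert, D. (1991). Identifiability of finite mixtures of logistic regression models. *Journal of Statistical Planning and Inference*, 27, 375-381.

Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. *Annals of Statistics*, 20, 1306-1328.

Grün, B. and Leisch, F. (2008). Identifiability of finite mixtures of multinomial logit models with varying and fixed effects. *Journal of Classification*, 25, 225-247.

Hall, D. B. (2000). Zero-inflated Poisson and binomial regression with random effects: a case study. *Biometrics*, 56, 1030-1039.

Holzmann, H., Munk, A. and Zucchini, W. (2006). On identifiability in capture–recapture models. *Biometrics*, 62, 934-936.

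Huggins, R. M. (1989). On the statistical analysis of capture experiments. *Biometrika*, 76, 133-140.

Li, M., Zhang, P. and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Link, W. A. (2003). Nonidentifiability of population size from capture–recapture data with heterogeneous detection probabilities. *Biometrics*, 59, 1123-1130.

MacKenzie, D. I., Nichols, J. D., Lachman, G. B., Droege, S., Royle, J. A. and Langtimm, C. A. (2002). Estimating site occupancy rates when detection probabilities are less than one. *Ecology*, 83, 2248-2255.

Neuhaus, J. M., Kalbfleisch, J. D. and Hauck, W. W. (1991). A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. *International Statistical Review*, 59, 25-35.

Oakes, D. (1989). Bivariate survival models induced by frailties. *Journal of the American Statistical Association*, 84, 487-493.

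Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Royle, J. A. (2006). Site occupancy models with heterogeneous detection probabilities. *Biometrics*, 62, 97-102.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040-1053.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1265-1269.

Tomo, Y., Eguchi, S. and Yoneoka, D. (2026). Revisiting zero-inflated logistic regression: sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates. arXiv:2604.20322.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wang, S., Yao, W. and Huang, M. (2014). A note on the identifiability of nonparametric and semiparametric mixtures of GLMs. *Statistics and Probability Letters*, 93, 41-45.

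Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 857-883.
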